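# Multi-Stage Adaptive Randomized Pivoting on Fourier and Polynomial Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage adaptive randomized pivoting (MSARP) enlarges a column subset without discarding earlier columns. Its known error factor $\prod_i(1+k_i)$ can be exponential in the number of selected columns. We prove that on Fourier, cosine and orthogonal polynomial bases with polynomially separated nodes, the factor is polynomial for every stage schedule and every choice of weights. The same argument shows that random Leja points on the interval and the circle almost surely have polynomially growing Lebesgue constants, which settles these two cases of a problem of Pouchol. We also show that staging can help. On an analytic kernel, MSARP beats one-shot pivoting by a power of the rank, in geometric mean over the ranks.

## 1 Introduction

Column subset selection approximates a matrix $A\in\mathbb C^{m\times n}$ from a few of its columns. Given $V\in\mathbb C^{n\times d}$ with orthonormal columns, adaptive randomized pivoting (ARP) [4] draws $d$ indices $S$ from the determinantal point process (DPP) with kernel $VV^*$. The error
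$$\operatorname{err}(S)=\|A-A(:,S)V(S,:)^{-*}V^*\|_F^2$$
then has expectation at most $(d+1)\|A-AVV^*\|_F^2$.

Grigori and Xue [8] introduced MSARP, which selects $k_1,\dots,k_t$ columns in successive stages by conditional DPPs, with $\sum_i k_i=d$. Their guarantee replaces $d+1$ by $\prod_i(1+k_i)$, which is $2^d$ when each stage adds one column. Their experiments, which include smooth kernels on curves, show no such loss.

In this paper, we ask whether staging is a handicap at all on the standard bases for smooth one-dimensional data. We give two answers.

- On these bases the exponential loss does not occur. For the discrete Fourier and cosine bases, the expected factor is $n^{O(1)}$ for every $A$ and every schedule. For the Fourier basis, it is also $d^{O(1)}$ with high probability, independently of $n$.
- Staging can be an advantage. For a kernel with fast eigenvalue decay, the geometric mean of the factor over the ranks below $d$ is at least $d^{1-o(1)}$ for ARP, but $O(d^{1-c})$ for MSARP.

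Our upper exponents are large and $c>0$ is small. We have not optimized them.

Section 2 describes MSARP as a process of interpolation nodes and reviews related work. Section 3 gives the polynomial bounds, and Section 4 compares multi-stage and one-shot sampling. The main estimate is proved in the appendix.

## 2 A Polynomial Perspective

Throughout, $X$ is $[-1,1]$ or the unit circle $\mathbb T$. For a finite set $S\subset X$, let $p_S(z)=\prod_{y\in S}(z-y)$, and let $\ell_y$, $y\in S$, be its Lagrange polynomials.

### 2.1 Polynomial bases and multi-stage ensembles

**Definition 2.1 (Polynomial basis).** Let $z_1,\dots,z_n\in X$ be distinct, and let $w_j>0$ sum to one. A matrix $V$ with orthonormal columns is a *polynomial basis* if, for each $k\in\{k_1,k_1+k_2,\dots,d\}$,
$$\operatorname{range}V(:,1{:}k)=\{(u_jp(z_j))_{j=1}^n:\deg p<k\}$$
for some numbers $u_j$, possibly depending on $k$, with $|u_j|^2=w_j$.

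Examples are the discrete cosine basis and the orthonormal polynomials of any discrete weight. Another is the *Fourier basis*, with the $n$th roots of unity as nodes, $w_j=1/n$, and frequencies ordered as $0,1,2,\dots$ or $0,1,-1,2,-2,\dots$.

**Definition 2.2 (Multi-stage ensemble).** Let $\beta>0$, and let $\mu$ be a probability measure on $X$ with at least $d$ points in its support. Given the set $S$ of earlier nodes, a stage of size $b$ draws $\zeta_1,\dots,\zeta_b$ with $\mu^{\otimes b}$-density proportional to
$$\prod_{u<v}|\zeta_u-\zeta_v|^\beta\prod_u|p_S(\zeta_u)|^\beta .$$

We write $\|\cdot\|_\beta$ for the $L^\beta(\mu)$ (quasi-)norm. Given the other nodes of its own stage and of earlier stages, a node has density
$$|p|^\beta/\|p\|_\beta^\beta, \tag{1}$$
where $p$ is the monic polynomial with those nodes as its zeros.

**Lemma 2.1.** *On a polynomial basis, the nodes selected by MSARP form the multi-stage ensemble with $\beta=2$ and $\mu=\sum_jw_j\delta_{z_j}$.*

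*Proof.* A stage of size $b$ samples the DPP with kernel $K-K(:,S)K(S,S)^{-1}K(S,:)$, where $K$ projects onto the span of the basis vectors in use [8, Section 3]. This kernel projects onto the vectors of that span that vanish on $S$. These are the vectors $(u_jp_S(z_j)p(z_j))_j$ with $\deg p<b$. The Vandermonde formula gives the stated law. ∎

### 2.2 Connection between MSARP and Leja points

With all $k_i=1$ and $\beta=1$, Definition 2.2 gives Pouchol's *random Leja points* [10]. He proved that they follow the equilibrium distribution asymptotically, and he left estimates of their Lebesgue constants open [10, Section 1.4].

Deterministic Leja points maximize $|p_S|$. On an interval, Andrievskii and Nazarov [1] bounded their Lebesgue constants by $O(d^{13/4})$; see [11] for improvements. The method of [1] also covers points that attain a fixed fraction $\tau$ of the maximum, with an exponent that grows as $\tau\to0$. For random Leja points, [10] gives only an inverse-polynomial $\tau$, so no polynomial bound follows.

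We borrow from [1] the idea of comparing a node with reference points on both sides of it, at geometrically shrinking distances. The new ingredient is a supermartingale that handles random nodes, arbitrary weights and whole stages at once.

### 2.3 Other algorithms

Nested projection DPPs admit a monotone coupling [9]. Shah and Urschel [12] use nested volume samples to show that every matrix has a row order with polynomial growth in Gaussian elimination. Such a coupling has a different law from MSARP and does not bound its error.

Section 4 also treats randomly pivoted Cholesky (RPCholesky) [3]. It starts from the pivot-product identity used in [6, 7, 8] and adds an entropy estimate.

## 3 MSARP on Polynomial Bases

### 3.1 Error bounds

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every $A$, every schedule and every polynomial basis $V$.*

*(i) If $z_1,\dots,z_n$ are at mutual distance at least $\delta\in(0,1]$, then MSARP satisfies*
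$$\mathbb E\operatorname{err}(S)\le(2/\delta)^C\,\|A-AVV^*\|_F^2 .$$

*(ii) For the Fourier basis and $0<\epsilon<1$, with probability at least $1-\epsilon$,*
$$\operatorname{err}(S)\le(2d/\epsilon)^C\,\|A-AVV^*\|_F^2 .$$

The weights do not enter (i). For the Fourier and cosine bases, $\delta$ has order $n^{-1}$ and $n^{-2}$, respectively. Since a prefix of a schedule is a schedule, the bounds apply after each stage.

Both parts follow from the next theorem, which is proved in the appendix. Let $\mathcal E_\delta$ be the event that the $d$ selected nodes are at mutual distance at least $\delta$.

**Theorem 3.2.** *For each $\beta>0$ there is $C_\beta$ such that every multi-stage ensemble satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\delta}\sum_{y\in S}h(y)\|\ell_y\|_\beta^\beta\Big]\le(2d/\delta)^{C_\beta}\int h\,d\mu$$
*for all $0<\delta\le1$ and all measurable $h\ge0$.*

**Corollary 3.3.** *Let $\mu$ be the uniform measure on $X$, and let all $k_i=1$. There is a deterministic $C'_\beta$ such that, almost surely, the Lebesgue constant of the first $d$ nodes is at most $d^{C'_\beta}$ for all large $d$.*

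### 3.2 Analysis

*Proof of Theorem 3.1.* Write the conjugate of a row of $A-AVV^*$ as $(u_jg(z_j))_j$. Then $g$ is orthogonal in $L^2(\mu)$ to the polynomials of degree less than $d$. Interpolation reproduces these polynomials, so the row contributes
$$\Big\|g-\sum_{y\in S}g(y)\ell_y\Big\|_2^2\le\|g\|_2^2+d\sum_{y\in S}|g(y)|^2\|\ell_y\|_2^2$$
to $\operatorname{err}(S)$. Apply Theorem 3.2 with $h=|g|^2$ and sum over the rows:
$$\mathbb E[\mathbf 1_{\mathcal E_\delta}\operatorname{err}(S)]\le\big(1+d(2d/\delta)^{C_2}\big)\|A-AVV^*\|_F^2. \tag{2}$$

In (i), the event $\mathcal E_\delta$ is certain and $d\le n\le8/\delta$, so (2) gives the claim.

In (ii), the density (1) is at most $d$, by Cauchy–Schwarz in the monomial basis. The other roots of unity within distance $\delta$ of a given one have measure at most $\delta/2$. Hence $\mathbb P(\mathcal E_\delta^c)\le d^3\delta/2$. Take $\delta=\epsilon/d^3$ and apply Markov's inequality to (2). ∎

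*Proof of Corollary 3.3.* The Markov and Bernstein inequalities give $\|p\|_\infty^\beta\le Cd^2\|p\|_\beta^\beta$ for $\deg p<d$. By (1), $\mathbb P(\mathcal E_\delta^c)\le Cd^4\delta$. Take $\delta=d^{-6}$ and $h=1$ in Theorem 3.2. Outside an event of probability $O(d^{-2})$,
$$\sum_{y}\|\ell_y\|_\beta^\beta\le d^2(2d^7)^{C_\beta}.$$
The Lebesgue constant is at most $\sum_y\|\ell_y\|_\infty$, and the Borel–Cantelli lemma finishes the proof. ∎

The first node may have any law in Corollary 3.3, as in [10], because its Lagrange polynomial starts as the constant $1$.

## 4 Multi-Stage Sampling Can Beat One-Shot Sampling

Let $\sigma$ be the uniform measure on $\mathbb T$, and let $0<q<1$. The Szegő kernel $K_q(z,y)=(1-qz\bar y)^{-1}$ has eigenvalues $q^j$ and eigenfunctions $z^j$, $j\ge0$. Put
$$b_q(z,y)=\frac{|z-y|^2}{|1-qz\bar y|^2},\qquad \mathcal R_q(S)=\int\prod_{y\in S}b_q(z,y)\,d\sigma(z).$$

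By Cauchy's determinant, the Nyström residual for $k$ nodes $S$ has diagonal $\frac{q^k}{1-q}\prod_{y\in S}b_q(z,y)$. Thus $\mathcal R_q(S)$ is exactly the trace error divided by the optimal rank-$k$ error.

RPCholesky draws its next node with density proportional to $\prod_yb_q(\cdot,y)$. MSARP on the eigenfunctions, with unit stages, uses $\prod_yb_0(\cdot,y)$. One-shot ARP at rank $k$ draws the eigenvalues of a Haar unitary $k\times k$ matrix. For each method, let $S_k$ be its selection at rank $k$, and set
$$\mathcal L_d=\frac1d\sum_{k=0}^{d-1}\mathbb E\log\mathcal R_q(S_k).$$

**Theorem 4.1.** *There are absolute constants $c,q_0>0$ such that, as $d\to\infty$:*

*(i) one-shot ARP has $\mathcal L_d\ge(1-o(1))\log d$ for every fixed $q$;*

*(ii) MSARP with unit stages has $\mathcal L_d\le(1-c)\log d+O(1)$ for $q\le q_0$;*

*(iii) RPCholesky has $\mathcal L_d\le(1-c)\log d+O_q(1)$ for every fixed $q$.*

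*Proof.* Write $p=p_S$. Then $\mathcal R_0=\|p\|_2^2\ge1$ and $\mathcal R_q=\int|p(z)/p(qz)|^2d\sigma$.

**One-shot sampling.** For Haar unitary matrices, $\log\|p\|_\infty/\log k\to1$ in probability [2]. Since $\|p\|_\infty^2\le(k+1)\mathcal R_0$, we get $\mathbb E\log\mathcal R_0\ge(1-o(1))\log k$. Moreover,
$$\sup_{z\in\mathbb T}\big|\log|p(qz)|\big|\le\sum_{j\ge1}\frac{q^j}{j}\Big|\sum_{y\in S}y^j\Big|.$$
The right side has expectation $O_q(1)$, because $\mathbb E|\sum_yy^j|^2=\min(j,k)$ [5]. This proves (i).

**An entropy identity.** Let $0\le q<1$, and draw $y_{k+1}$ with density $f_k=\prod_{u\le k}b_q(\cdot,y_u)/\mathcal R_q(S_k)$. Put $\mathrm{KL}_k=\int f_k\log f_k\,d\sigma$. Then
$$\sum_{k<d}\mathbb E\big[\log\mathcal R_q(S_k)+\mathrm{KL}_k\big]=\mathbb E\log\prod_{u<v\le d}b_q(y_u,y_v)\le d\log d. \tag{3}$$
For $q=0$, the inequality is Hadamard's. For $q>0$, Cauchy–Binet and Hadamard give
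$$\frac{q^{\binom d2}}{(1-q)^d}\prod_{u<v}b_q(y_u,y_v)=\det K_q(S_d,S_d)\le\frac{d^dq^{\binom d2}}{\prod_{j=1}^d(1-q^j)},$$
which implies it.

**An entropy gain at every scale.** The function
$$\phi(x)=\log b_q(e^{ix},1)=-\log\Big(q+\frac{(1-q)^2}{4\sin^2(x/2)}\Big)$$
is concave on $(0,2\pi)$, since a sum of log-convex functions is log-convex. Also, $\phi(x)-2\log|x|$ is smooth near zero. Hence $\phi''(x)\le-1/x^2$ for $0<|x|\le x_q$, with some $x_q>0$.

Divide $\mathbb T$ repeatedly into ten equal arcs. For an arc $Q$, let $\kappa_k(Q)$ be the relative entropy, with respect to the uniform law, of the conditional masses that $f_k$ gives to its ten children. Let $Q_h(y)$ be the level-$h$ arc containing $y$. The chain rule gives
$$\mathbb E\,\mathrm{KL}_k\ge\sum_h\mathbb E\,\kappa_k(Q_h(y_{k+1})). \tag{4}$$

Suppose that $Q$ has length at most $x_q$, and that $y_{k+1}$ and $y_{k'+1}$, $k<k'$, are successive arrivals in $Q$. We claim that $\kappa_k(Q)+\kappa_{k'}(Q)\ge\epsilon_0$ for an absolute constant $\epsilon_0>0$.

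Let $w$ be the ratio of the conditional densities of $f_{k'}$ and $f_k$ on $Q$. It is proportional to $\prod_{k<u\le k'}b_q(\cdot,y_u)$, and its only zero in $Q$ is $y_{k+1}$. If the claim fails for a sufficiently small $\epsilon_0$, Pinsker's inequality and the intermediate value theorem give a point in each child at which $|\log w|<1/144$.

At least five children lie on one side of the child containing $y_{k+1}$. Take such points $x_1,x_2,x_3$ in the first, third and fifth of them. In units of child length, they are at least $1$ apart, and $(\log w)''\le-1/36$ between them. So $\log w(x_2)$ exceeds the chord through $x_1$ and $x_3$ by at least $1/72$. This contradiction proves the claim.

A level with at most $d/10$ arcs has at least $0.9d$ pairs of successive arrivals, and each arrival belongs to at most two pairs. There are $\log_{10}d-O_q(1)$ usable levels, so (4) gives
$$\sum_{k<d}\mathbb E\,\mathrm{KL}_k\ge0.45\,\epsilon_0\,d\,(\log_{10}d-O_q(1)).$$
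With (3), this proves (iii). Taking $q=0$ gives the same bound for the average of $\mathbb E\log\mathcal R_0$ under MSARP.

**From $\mathcal R_0$ to $\mathcal R_q$.** The function $v=\log|p|^2$ is the Poisson integral of its boundary values, and $\int v\,d\sigma=0$. Thus $\int|v|\,d\sigma=2\int v^+d\sigma\le2\log(2\mathcal R_0)$. The Poisson kernel at radius $q$ differs from $1$ by at most $2q/(1-q)$. Therefore
$$\log\mathcal R_q\le\log\mathcal R_0+\frac{4q}{1-q}\log(2\mathcal R_0).$$
For small $q_0$ this proves (ii), after halving $c$. ∎

Theorem 4.1 concerns an average over ranks. We do not know whether the improvement holds at every rank, or whether (ii) holds for all $q<1$.

## Appendix A. Proof of Theorem 3.2

Constants denoted by $C$ depend only on $\beta$.

Fix $y\in X$. On the interval, write points as $y+x$, and put $D=2$ and $\langle x\rangle=|x|$. On the circle, write them as $ye^{ix}$ with $-\pi<x\le\pi$, and put $D=\pi$ and $\langle x\rangle=2|\sin(x/2)|$. Distances are then $\langle x-x'\rangle$, and $\frac2\pi|x|\le\langle x\rangle\le|x|$ for $|x|\le D$. A new node $\zeta$ multiplies $|\ell_y|$ by
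$$R_\zeta(x)=\frac{\langle x-\zeta\rangle}{\langle\zeta\rangle}\le1+\frac{\langle x\rangle}{\langle\zeta\rangle}. \tag{5}$$

Let $\gamma=9/8$ and $r_j=D\gamma^{1-j}$ for $j\ge0$. Fix $L\ge1$. Define shells $J_j=(r_{j+1},r_j]$ and $I_j=-J_j$ for $1\le j\le L$, and let $\Omega$ be their union. Put $I_0=J_0=\emptyset$ and
$$\omega_{ij}=\frac{r_i}{r_i+r_j},\qquad\varepsilon_{ij}=e^{-r_{i+1}/r_j}.$$

A *pair* is an element $(i,j)\ne(0,0)$ of $\{0,\dots,L\}^2$. For a finite measure $\rho$ on $\Omega$ and $i,j\ge1$, define
$$F_{ij}(\rho)=\inf_{\theta\in\mathbb R}\int_{I_i\cup J_j}e^{\theta x}\,d\rho,\qquad F_{0j}(\rho)=\rho(J_j),\qquad F_{i0}(\rho)=\rho(I_i).$$
The infimum removes the first-order effect of distant nodes. Our potential is
$$\Psi(\rho)=\sum_{(i,j)}M^{i+j}F_{ij}(\rho),$$
where $M\ge1$ will depend only on $\beta$. Clearly,
$$\rho(\Omega)\le\Psi(\rho)\le(L+1)^2M^{2L}\rho(\Omega). \tag{6}$$

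Every definition and statement below has a mirror image under $x\mapsto-x$, $i\leftrightarrow j$, which we use freely. A point $\zeta\in J_l$ is *inside* $(i,j)$ if $l>j$, and *outside* otherwise. With $C_1=4\beta5^\beta$ and $c_1=1-e^{-\beta/3}$, set
$$g_{ij}(\zeta)=\begin{cases}1+C_1\omega_{il}(r_j/r_l)^{\beta+1}&\text{inside},\\ 1-\lambda_{ij}(\zeta)&\text{outside},\end{cases}\qquad\lambda_{ij}(\zeta)=c_1\omega_{il}(r_j/r_l)^2 .$$

**Lemma A.1.** *For $\zeta\in\Omega$, we have $F_{ij}(R_\zeta^\beta\rho)\le g_{ij}(\zeta)F_{ij}(\rho)$.*

*Proof.* Let $\zeta\in J_l$. It suffices to prove the bound with the factor $e^{\beta\kappa}$, where
$$\kappa=\log(1+4\omega_{il}r_j/r_l)\ \text{ inside},\qquad\kappa=-\tfrac13\omega_{il}(r_j/r_l)^2\ \text{ outside}.$$
Indeed, $(1+s)^\beta\le1+\beta s(1+s)^\beta$ for $s\ge0$, and $e^{-\beta s/3}\le1-c_1s$ for $0\le s\le1$.

First let $i,j\ge1$. We need $\log R_\zeta(x)\le\kappa+\theta x$ on $I_i\cup J_j$ for some $\theta$. Put $\phi(x)=\log|1-x/\zeta|$. The difference $\log R_\zeta-\phi$ is concave and vanishes at $0$, since $\sin s/s$ is log-concave on $(-\pi,\pi)$. So it suffices to treat $\phi$.

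A suitable $\theta$ exists if $(\phi(b)-\kappa)/b\le(\phi(a)-\kappa)/a$ for all $a\in I_i$ and $b\in J_j$. With $\alpha=|a|/\zeta$ and $\tau=b/\zeta$, this condition reads
$$\chi:=\frac{\tau\log(1+\alpha)+\alpha\log|1-\tau|}{\alpha+\tau}\le\kappa .$$

Inside, concavity of the logarithm gives
$$\chi\le\log\Big(1+\frac{2\alpha\tau}{\alpha+\tau}\Big)\le\log(1+2\gamma\omega_{il}r_j/r_l)\le\kappa.$$
Outside, $\tau\le9/8$, so $\log|1-\tau|\le-\tau-\tau^2/2$. Using also $\log(1+\alpha)\le\alpha-\frac{\alpha^2}{2(1+\alpha)}$, we obtain
$$\chi\le-\frac{\alpha\tau}{2(1+\alpha)}\le-\frac{\omega_{il}\,r_j}{2\gamma^2r_l}\le\kappa .$$

Now let $i=0$ or $j=0$. Inside, (5) gives $R_\zeta\le e^\kappa$ on the single shell, because $\omega_{0l}\ge\frac12$ and $r_i\le2\omega_{il}r_0$. Outside, necessarily $i=0$. For $x\in J_j$ and $\tau=x/\zeta\le9/8$,
$$R_\zeta(x)\le\sin\big(\tfrac\pi2|1-\tau|\big)\le1-\tau^2/2\le e^\kappa .$$
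On the circle, the first inequality holds because $\sin(\alpha s)/\sin s$ is nondecreasing in $s\in(0,\pi/2]$ for $0\le\alpha\le1$. ∎

**Lemma A.2.** *Write $F_{ij}=F_{ij}(\rho)$.*

*(a) $F_{ij}\le e\,[\rho(J_j)+\varepsilon_{ij}\rho(I_i)]$.*

*(b) If $m,l\ge1$, $0\le a\le\rho(I_m)$ and $0\le a'\le\rho(J_l)$, then $aa'\le F_{ml}\,(ea+\varepsilon_{ml}a')$.*

*(c) If $l>j$, then $\rho(J_l)F_{ij}\le6F_{il}\,[\rho(J_l)+\rho(J_j)+\omega_{ji}\rho(I_i)]$.*

*Proof.* (a) Take $\theta=1/r_j$. The cases $i=0$ and $j=0$ are immediate.

(b) The integral defining $F_{ml}$ is at least $a'/e$ when $\theta\ge-1/r_l$, and at least $a/\varepsilon_{ml}$ otherwise.

(c) The case $i=0$ is immediate. The case $j=0$ follows from (b) and $\omega_{0i}\ge\frac12$. Otherwise, let $\Phi(\theta)=\int_{I_i\cup J_l}e^{\theta x}d\rho$.

If $\theta\le1/r_j$, then $e^{\theta x}\le e\cdot e^{\theta x'}$ for $x\in J_j$ and $x'\in J_l$. Using this $\theta$ in $F_{ij}$ gives
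$$\rho(J_l)F_{ij}\le\Phi(\theta)\,[\rho(J_l)+e\rho(J_j)].$$
If $\theta>1/r_j$, combine $\rho(J_l)\le\Phi(\theta)$ with (a) and $\varepsilon_{ij}\le\gamma\omega_{ji}$. Finally, take the infimum over $\theta$. ∎

For a finite set $T\subset\Omega$, write $\rho_T=\prod_{\zeta\in T}R_\zeta^\beta\cdot\rho$ and $F_{ij}(T)=F_{ij}(\rho_T)$.

**Proposition A.3.** *There is $M=M(\beta)$ with the following property. If $T=\{\zeta_1,\dots,\zeta_b\}$ has density proportional to $\prod_{u<v}\langle\zeta_u-\zeta_v\rangle^\beta$ with respect to $\rho^{\otimes b}$, then $\mathbb E\Psi(\rho_T)\le\Psi(\rho)$.*

*Proof.* **Gains and losses.** Let $P_{ij}(T)$ be the product of $g_{ij}$ over the inside points of $T$. Then $F_{ij}(T)-F_{ij}(\emptyset)=G_{ij}(T)-W_{ij}(T)$, where
$$G_{ij}(T)=F_{ij}(T)\Big(1-\frac1{P_{ij}(T)}\Big),\qquad W_{ij}(T)=F_{ij}(\emptyset)-\frac{F_{ij}(T)}{P_{ij}(T)} .$$
By Lemma A.1, $W_{ij}$ is nonnegative and does not decrease when points are added. Moreover,
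$$W_{ij}(T)\ge\sum_{x\in T\text{ outside}}\lambda_{ij}(x)\frac{F_{ij}(T\setminus x)}{P_{ij}(T\setminus x)}. \tag{7}$$

To prove (7), drop the subscripts and suppose that $T$ has outside points. Let $Y$ be the maximum of $g(x)F(T\setminus x)$ over them. With sums and products over outside points, Lemma A.1 gives
$$F(T)+\sum_x\lambda(x)F(T\setminus x)\le Y\Big(1+\sum_x\frac{\lambda(x)}{1-\lambda(x)}\Big)\le\frac{Y}{\prod_xg(x)}\le P(T)F(\emptyset).$$
Dividing by $P(T)$ proves (7).

We will show that
$$\mathbb EG_{ij}\le C\sum_{\substack{m\ge i,\ l\ge j\\(m,l)\ne(i,j)}}\gamma^{(\beta+4)(m-i+l-j)}\,\mathbb EW_{ml}. \tag{8}$$
This suffices. Choose $M$ so that $C\sum_{u,v\ge0,\,u+v\ge1}(\gamma^{\beta+4}/M)^{u+v}\le1$. Then (8) gives $\sum M^{i+j}\mathbb EG_{ij}\le\sum M^{m+l}\mathbb EW_{ml}$, which is the assertion.

The product form of the density gives measures $\Pi_1$ and $\Pi_2$, on sets of sizes $b-1$ and $b-2$, such that for all $h\ge0$,
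$$\mathbb E\sum_{x\in T}h(T\setminus x,x)=\int\Pi_1(dU)\int h(U,x)\,\rho_U(dx), \tag{9}$$
$$\mathbb E\sum_{x\ne x'\in T}h(T\setminus\{x,x'\},x,x')=\int\Pi_2(dU)\iint h(U,x,x')\langle x-x'\rangle^\beta\rho_U(dx)\rho_U(dx'). \tag{10}$$
Formula (10) is needed only when $b\ge2$. If $T$ has no inside point, then $G_{ij}=0$. Two cases remain.

**Case 1: the inside points lie on one side.** By symmetry, suppose that they are $0<\zeta_1<\dots<\zeta_N$. Telescoping $1-1/P_{ij}$ and applying Lemma A.1 gives
$$G_{ij}(T)\le\sum_u\frac{(g_{ij}(\zeta_u)-1)F_{ij}(T\setminus\zeta_u)}{\prod_{v<u}g_{ij}(\zeta_v)} .$$

If $\zeta_u\in J_l$, every point of $T$ inside $(i,l)$ is some $\zeta_v$ with $v<u$, and $g_{il}(\zeta_v)\le g_{ij}(\zeta_v)$. The denominator is therefore at least $P_{il}(T\setminus\zeta_u)$. By (9) and Lemma A.2(c), this case contributes at most
$$6C_1\sum_{l>j}\gamma^{(\beta+1)(l-j)}\int\Pi_1(dU)\frac{F_{il}(U)}{P_{il}(U)}\,\omega_{il}\big[\rho_U(J_l)+\rho_U(J_j)+\omega_{ji}\rho_U(I_i)\big].$$

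The three shells are disjoint and outside $(i,l)$. On them, $\lambda_{il}$ is at least
$$c_1\omega_{il},\qquad c_1\omega_{il}\gamma^{-3(l-j)},\qquad c_1\omega_{ji}\gamma^{-(l-j)},$$
respectively. Hence $\omega_{il}$ times the bracket is at most $c_1^{-1}\gamma^{3(l-j)}\int_{\text{outside}}\lambda_{il}\,d\rho_U$. By (9) and (7), the contribution is at most
$$C\sum_{l>j}\gamma^{(\beta+4)(l-j)}\,\mathbb EW_{il}.$$

**Case 2: there are inside points on both sides.** Fix $m>i$ and $l>j$. Consider the event that the largest negative point $\xi$ of $T$ lies in $I_m$ and the smallest positive point $\zeta$ lies in $J_l$. By symmetry, suppose that $r_l\le r_m$. We use $G_{ij}\le F_{ij}(T)$.

For $U=T\setminus\{\xi,\zeta\}$, the event says that $\xi\in B_-$ and $\zeta\in B_+$. Here $B_-$ consists of the points of $I_m$ larger than all negative points of $U$, and $B_+$ consists of the points of $J_l$ smaller than all positive points of $U$. Only sets $U$ with no point inside $(m,l)$ contribute, so we restrict $\Pi_2$ to them. Put
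$$w=\mathbf 1_{J_j}+\varepsilon_{ij}\mathbf 1_{I_i},\qquad a_\pm(x')=\int_{B_\pm}\langle x'-x\rangle^\beta\rho_U(dx).$$
The triangle inequality gives $\langle\xi-\zeta\rangle/(\langle\xi\rangle\langle\zeta\rangle)\le4/r_l$. By (10) and Lemma A.2(a), applied to $\rho_T$, the contribution is at most
$$Cr_l^{-\beta}\int\Pi_2(dU)\int w(x')\,a_-(x')\,a_+(x')\,\rho_U(dx'). \tag{11}$$

On the support of $w$ we have $|x'|\ge r_l$. Hence
$$a_-(x')\le(2|x'|r_m/r_l)^\beta\rho_U(I_m),\qquad a_+(x')\le(2|x'|)^\beta\rho_U(J_l).$$
Lemma A.2(b) and $\varepsilon_{ml}(r_m/r_l)^\beta\le C$ now give
$$a_-a_+\le C|x'|^\beta F_{ml}(U)\,(a_-+a_+). \tag{12}$$

Both $J_j$ and $I_i$ are outside $(m,l)$, and on them
$$w(x')(|x'|/r_l)^\beta\le C\gamma^{(\beta+3)(l-j)+2(m-i)}\lambda_{ml}(x'). \tag{13}$$
On $J_j$, this follows from $\omega_{mj}\ge r_l/(2r_j)$. On $I_i$, it follows from $\omega_{li}\ge r_l/(2r_i)$ and $\varepsilon_{ij}(r_i/r_j)^{\beta+1}\le C$.

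Insert (12) and (13) into (11). Apart from the factor $C\gamma^{(\beta+3)(l-j)+2(m-i)}$, we obtain the two terms
$$\int\Pi_2(dU)\,F_{ml}(U)\int_{I_i\cup J_j}\lambda_{ml}(x')\,a_\pm(x')\,\rho_U(dx').$$
By (10), each is the expectation of a sum of $\lambda_{ml}(x')F_{ml}(T\setminus\{x,x'\})$ over certain $x,x'\in T$. The condition $x\in B_\pm$ forces $x$ to be the point of $T$ nearest to zero on the given side, so $x$ is determined by $T$. Also, $T\setminus x$ has no point inside $(m,l)$.

By (7), the sum over $x'$ is at most $W_{ml}(T\setminus x)\le W_{ml}(T)$. Summing over $m$ and $l$ and adding Case 1 proves (8). ∎

*Proof of Theorem 3.2.* Fix a node $y$ and condition on all stages up to and including its own. Let $\ell^0$ be its Lagrange polynomial at that time. Let $L$ be the least integer with $\eta:=r_{L+1}<\delta/d$. Then
$$\eta\ge\frac{\delta}{\gamma d},\qquad L\le C\log(2d/\delta).$$

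After each stage, let $\ell$ be the current Lagrange polynomial of $y$, and put $\rho=\langle x\rangle^\beta|\ell|^\beta\mu|_\Omega$. The function $\langle x\rangle|\ell|$ is proportional to $|p_S|$. Conditioned on lying in $\Omega$, the next stage $T$ therefore has the law in Proposition A.3, and it replaces $\rho$ by $\rho_T$. Thus $\Psi(\rho)$, set to zero once a later node falls outside $\Omega$, is a nonnegative supermartingale.

On $\mathcal E_\delta$, all later nodes lie in $\Omega$. Since $2\eta/\pi\le\langle x\rangle\le2$ on $\Omega$, (6) gives, conditionally,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\delta}\int_\Omega|\ell_y|^\beta d\mu\Big]\le(\pi/\eta)^\beta(L+1)^2M^{2L}\,\|\ell^0\|_\beta^\beta .$$
For $|x|\le\eta$, (5) shows that $|\ell_y|\le(1+1/d)^d|\ell^0|\le e|\ell^0|$ on $\mathcal E_\delta$. Together,
$$\mathbb E\big[\mathbf 1_{\mathcal E_\delta}\|\ell_y\|_\beta^\beta\big]\le(2d/\delta)^C\|\ell^0\|_\beta^\beta .$$

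Finally, $\ell^0=p/p(y)$ with $p$ as in (1). The density (1) cancels $\|\ell^0\|_\beta^\beta$, so
$$\mathbb E\big[h(y)\|\ell^0\|_\beta^\beta\big]\le\int h\,d\mu.$$
Summing over the $d$ nodes proves the theorem. ∎

## References

1. V. Andrievskii and F. Nazarov. A simple upper bound for Lebesgue constants associated with Leja points on the real line. arXiv:2111.04607.
2. L.-P. Arguin, D. Belius and P. Bourgade. Maximum of the characteristic polynomial of random unitary matrices. *Comm. Math. Phys.* 349, 2017.
3. Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78, 2025.
4. A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992.
5. P. Diaconis and S. N. Evans. Linear functionals of eigenvalues of random matrices. *Trans. Amer. Math. Soc.* 353, 2001.
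6. R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.
7. E. N. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
8. L. Grigori and Z. Xue. Incremental column subset selection via conditional determinantal point processes. arXiv:2609.20556.
9. R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.
10. C. Pouchol. Random Leja points. arXiv:2406.11499.
11. C. Pouchol. Lebesgue constants of Leja sequences: a universal lower bound and improved upper bounds on the real line. arXiv:2607.01836.
12. R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189.
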